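# Warm Starts for the State-Dependent Riccati Equation along a Segment: Worst-Case Step Counts up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascade Newton–Kleinman and offline–online methods for the State-Dependent Riccati Equation (SDRE) reuse a Riccati solution computed at one state to stabilize the frozen system at another. We determine, up to logarithmic factors, how often this solution must be recomputed in the worst case when the frozen matrix moves along a segment. We assume a constant input matrix, identity weights, coefficients of norm at most one, at most $d$ states, and Riccati solutions of norm at most $\kappa$. For fixed $k$ and sufficiently large $d$ and $\kappa$, the Taylor predictor of order $k$ needs
$$\min\{\kappa,\ d^2(\kappa/d^2)^{1/(2k+2)}\}$$
expansion points, up to powers of $\log\kappa$. This is $\min\{\kappa,d\sqrt\kappa\}$ for warm starts and $\min\{\kappa,d^{3/2}\kappa^{1/4}\}$ for the offline–online gain. The lower bound comes from a single-input system with order $d^2$ resonances. For warm starts, an explicit adaptive step rule attains the bound, and no piecewise constant schedule with polynomially bounded gains and resolvents does better by more than logarithmic factors.

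## 1 Introduction

The SDRE approach builds a nonlinear feedback by freezing the coefficients of a semilinear system and solving an algebraic Riccati equation at each visited state. Most of its cost lies in this sequence of equations. Saluzzi [1] compares two ways of reducing that cost. The *offline–online* method of Alla, Kalise and Simoncini [2] replaces the Riccati solution by its first-order expansion about a reference state; series expansions of this kind appear in [3, 4]. The *cascade Newton–Kleinman* (C-NK) method starts Kleinman's iteration [5] from the solution at the preceding time step. Both need the reused gain to be stabilizing. A local criterion for the first method is proposed in [1, Proposition 4.1], and a time-step threshold for the second is recalled in [1, Section 4.2] from [6]. In the experiments of [1], the offline–online method fails under a strong nonlinearity, while C-NK is able to skip some of its updates.

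It is natural to ask how far such guarantees can be improved. If the Riccati solution has norm at most $\kappa$ and the weights are identities, the usual Lyapunov argument permits perturbations of size about $1/\kappa$. A path of unit length is then traversed in $O(\kappa)$ steps. Local perturbation bounds in terms of this norm, or of frequency-domain data, are available for discrete-time equations [7, 8], and continuous updates of SDRE gains are studied in [9]. These local estimates do not decide whether steps must be this short along an entire path.

The closest global results concern finite coverings by controllers [10, 11, 12]. Fu [11] obtains an exponential covering number for a broad class of plants. Preiss and Sukhatme [12] obtain matching logarithmic bounds for scalar linear-quadratic problems with varying input strength, and leave the matrix case and variations of the state matrix open. We are not aware of an earlier bound, upper or lower, that identifies the joint role of $d$ and $\kappa$ along a segment of state matrices.

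### 1.1 Contributions and Outline

We work with an affine family $A_0+\theta A_1$, normalized as in Definition 2.1, and with exact Riccati solves. Throughout, stability refers to the frozen matrices. For fixed order $k$ and sufficiently large $d$ and $\kappa$, we establish:

- upper and lower bounds on the worst-case number of expansion points that match up to logarithmic factors, and which show that no fixed order improves the power of $\kappa$ once $d^2\ge\kappa$;
- a step rule for C-NK, requiring one extra Lyapunov solve per step, that attains the bound for $k=0$;
- that a step length valid for all systems and all expansion points is of order $1/\kappa$, up to logarithms, even in bounded dimension;
- a system with quadratic drift on which the warm-start lower bound applies to the time steps of C-NK.

Section 2 sets up the problem and gives the local estimates. Section 3 proves the upper bound, and Section 4 constructs the matching example. Section 5 lists the questions left open.

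## 2 The Riccati Equation along a Segment

Consider $\dot y=A(y)y+Bu$ with $A(y)=A_0+f_1(y)A_1$. This is the decomposition of [1, Section 4.1] with one nonlinear term. When there are several terms, the discussion applies to any straight segment in the space of their values. Positive definite weights can be reduced to $Q=I$, $R=I$ by linear changes of variables. Writing $\theta=f_1(y)$, the SDRE becomes
$$A(\theta)^\top P+PA(\theta)-PBB^\top P+I=0,\qquad A(\theta)=A_0+\theta A_1. \tag{1}$$
We denote its stabilizing solution by $P(\theta)$, and set $K(\theta)=B^\top P(\theta)$ and $A_{cl}(\theta)=A(\theta)-BK(\theta)$. Multiplying $(A_0,A_1,B)$ by $\lambda>0$ divides $P$ by $\lambda$ and leaves $K$ unchanged. All norms are Euclidean or spectral.

**Definition 2.1.** For $\kappa\ge3$, the class $\mathcal C(d,\kappa)$ consists of the real triples $(A_0,A_1,B)$ with at most $d$ states and any number of inputs such that $\|A_0\|,\|A_1\|,\|B\|\le1$ and, for every $\theta\in[0,1]$, the pair $(A(\theta),B)$ is stabilizable and $\|P(\theta)\|\le\kappa$.

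Let $K_k(\theta;\theta_0)$ be the Taylor polynomial of degree $k$ of $K$ at $\theta_0$. The derivative $W=P'$ solves
$$A_{cl}^\top W+WA_{cl}+M=0,\qquad M=A_1^\top P+PA_1. \tag{2}$$
Thus $K_0$ is the warm start of C-NK, and $K_1$ is the offline–online gain with its offline phase performed at $\theta_0$.

**Definition 2.2.** For a given triple, $N_k$ is the least $N$ for which there is a grid $0=\theta_0<\dots<\theta_N=1$ such that $A(\theta)-BK_k(\theta;\theta_{n-1})$ is Hurwitz for all $n$ and all $\theta\in[\theta_{n-1},\theta_n]$. We put
$$\mathcal N_k(d,\kappa)=\sup_{\mathcal C(d,\kappa)}N_k,\qquad F_k(d,\kappa)=\min\bigl\{\kappa,\ d^2(\kappa/d^2)^{1/(2k+2)}\bigr\}.$$

The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. Since $\kappa\ge3$, fixed factors can be absorbed into $\kappa^C$.

### 2.1 Local Estimates

Equation (1) gives, for all complex vectors $x,u$,
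$$|u+K(\theta)x|^2=|x|^2+|u|^2+2\operatorname{Re}\,x^*P(\theta)\bigl(A(\theta)x+Bu\bigr). \tag{3}$$
The graph of $P(\theta)$ is the stable subspace of the Hamiltonian matrix
$$H(\theta)=\begin{pmatrix}A(\theta)&-BB^\top\\-I&-A(\theta)^\top\end{pmatrix}.$$

**Lemma 2.1.** *For a triple in $\mathcal C(d,\kappa)$, $\theta_0\in[0,1]$ and $\omega\in\mathbb R$, we have at $\theta_0$*
$$\|(i\omega-A_{cl})^{-1}\|\le2\kappa,\qquad \|(i\omega-A_{cl})^{-1}B\|\le1,\qquad \|W\|\le2\kappa^2 .$$
*Moreover, $P$ extends holomorphically to $|\theta-\theta_0|<1/(8\kappa)$, where $\|P\|\le2\kappa$.*

*Proof.* The identity $A_{cl}^\top P+PA_{cl}=-I-K^\top K$ gives the first bound. It also gives $\int_0^\infty|e^{A_{cl}t}x|^2dt\le\kappa|x|^2$, and with (2) this yields the third bound. For the second, apply (3) with $(i\omega-A_{cl})x=Bv$ and $u=v-Kx$, which gives $|v|^2=|x|^2+|u|^2$.

Define operators into $L^2(0,\infty)$ by $\mathcal Ox_0=e^{A_{cl}t}x_0$ and $\mathcal Tv=\int_0^te^{A_{cl}(t-s)}v(s)\,ds$. Then $\|\mathcal O\|\le\sqrt\kappa$, $\|\mathcal T\|\le2\kappa$ and $\|\mathcal TB\|\le1$. For complex $|h|<1/(8\kappa)$ put
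$$\mathcal O_h=(I-h\mathcal TA_1)^{-1}\mathcal O,\qquad \mathcal T_h=(I-h\mathcal TA_1)^{-1}\mathcal T .$$
These are the same operators for the matrix $A_{cl}+hA_1$. They satisfy $\|\mathcal O_h\|\le\frac43\sqrt\kappa$ and $\|\mathcal T_hB\|\le\frac43$, and we have $\|hM\|\le\frac14$. Taking transposes with respect to the bilinear pairing, set
$$x=\bigl(I+h\,\mathcal T_hB(\mathcal T_hB)^\top M\bigr)^{-1}\mathcal O_hx_0,\qquad q=h\mathcal T_h^\top Mx .$$
The inverse has norm at most $9/5$. Hence $q(0)=h\mathcal O_h^\top Mx$ is holomorphic in $h$, and $|q(0)|\le\frac45\kappa|x_0|$. Furthermore $x(0)=x_0$ and
$$\dot x=(A_{cl}+hA_1)x-BB^\top q,\qquad \dot q=-(A_{cl}+hA_1)^\top q-hMx .$$
Therefore $(x,P(\theta_0)x+q)$ is a square-integrable solution of $\dot z=H(\theta_0+h)z$. When $\theta_0+h\in[0,1]$, it follows that $P(\theta_0+h)x_0=P(\theta_0)x_0+q(0)$. ∎

Call a gain $\hat K$ *robust at $\theta$* if $\|\hat K\|\le\kappa^3$ and $\|(s-A(\theta)+B\hat K)^{-1}\|\le\kappa^3$ for all $\operatorname{Re}s\ge0$. In particular, such a gain is stabilizing. The next result shows that the offline–online correction certifies the warm start.

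**Proposition 2.1.** *For a triple in $\mathcal C(d,\kappa)$, if $4h^2\|W(\theta_0)\|\le1$, then $K(\theta_0)$ is robust at $\theta_0+h$.*

*Proof.* Put $X=P+hW$, with all matrices evaluated at $\theta_0$. Then $\|X\|\le2\kappa$ and, by (2),
$$(A_{cl}+hA_1)^\top X+X(A_{cl}+hA_1)=-I-K^\top K+h^2(A_1^\top W+WA_1)\preceq-\tfrac12I .$$
The resolvent of $A_{cl}+hA_1$ is therefore bounded by $4\|X\|\le\kappa^3$ on the imaginary axis. The same holds for every smaller $|h|$, so no eigenvalue crosses the axis. The maximum principle extends the bound to the right half-plane. ∎

> **Algorithm 1** (C-NK with adaptive steps)
>
> 1. Set $\theta=0$ and compute $P(0)$.
> 2. Solve (2) for $W(\theta)$ and set $\theta^+=\min\{1,\ \theta+(4\|W(\theta)\|)^{-1/2}\}$.
> 3. Compute $P(\theta^+)$ by the Newton–Kleinman iteration started from $P(\theta)$.
> 4. Set $\theta=\theta^+$, and return to step 2 if $\theta<1$.

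**Example 2.1** (Three states). For $0<\varepsilon\le1$ consider
$$\dot x_1=x_1+u,\qquad \dot x_2=x_2+x_1,\qquad \dot x_3=x_3+\theta x_1+\varepsilon x_2 .$$
The variable $w=(x_3-\theta x_2)/\varepsilon$ satisfies $\dot w=w+x_2$. In the coordinates $(x_1,x_2,w)$ the system is a fixed controllable one, so $\|P(\theta)\|\le C\varepsilon^{-2}$ on $[0,1]$. For a gain $(k_1,k_2,k_3)$, the closed-loop polynomial in $\sigma=s-1$ is
$$\sigma^3+k_1\sigma^2+(k_2+\theta k_3)\sigma+\varepsilon k_3 .$$
If its roots satisfy $\operatorname{Re}\sigma_i<-1$, then $(k_2+\theta k_3)/(\varepsilon k_3)=-\sum_i\sigma_i^{-1}\in(0,3)$. Hence no gain stabilizes two parameters at distance $3\varepsilon$ or more. After rescaling, this shows that order $\sqrt\kappa$ gains can be necessary with only three states.

## 3 Upper Bounds based on Analytic Continuation

The disc in Lemma 2.1 has radius of order $1/\kappa$. We show that, after a negligible perturbation, much larger discs are available on most of the segment. For an interval $J$, let $rD_J$ be the open disc of radius $r|J|$ about its midpoint.

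**Definition 3.1.** A closed interval $J\subseteq[0,1]$ is *regular* if there is a holomorphic function $\tilde P$ on $2D_J$ with $\|\tilde P\|\le\kappa^a$ there, and with $\|\tilde P^{(j)}-P^{(j)}\|\le1$ on $J$ for $0\le j\le k+1$.

Here $a\ge2$ is a constant depending only on $k$, fixed in the proof of Proposition 3.2. By Lemma 2.1, every interval of length at most $1/(16\kappa)$ is regular.

**Proposition 3.1.** *Let $J$ be a regular interval for a triple in $\mathcal C(d,\kappa)$. Then $\|W\|\le C\kappa|J|^{-1}\log^2\kappa$ on $J$. Moreover, $A(\theta)-BK_k(\theta;\theta_0)$ is Hurwitz whenever $\theta_0,\theta\in J$ and*
$$|\theta-\theta_0|\le \frac{c\,|J|}{(1+\kappa|J|)^{1/(2k+2)}\log^2\kappa}. \tag{4}$$

*Proof.* We use a standard Markov-type inequality. Suppose that $g$ is holomorphic and bounded by $\kappa^C$ on $2D_J$, and bounded by $m\ge1$ on $J$. Then
$$\|g^{(j)}\|\le Cm\,(\log^2\kappa/|J|)^j\quad\text{on }J,\qquad j\le k+1. \tag{5}$$
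To see this, rescale $J$ to $[-1,1]$ and apply the three-circles theorem to $g(\frac12(w+w^{-1}))$ on $1\le|w|\le e$. It gives $\|g\|\le Cm$ inside the ellipse corresponding to $|w|=e^{1/\log\kappa}$. This ellipse contains the neighborhood of $[-1,1]$ of radius $1/(2\log^2\kappa)$, so Cauchy's estimate proves (5). Applying (5) to $\tilde P$ bounds $W$.

If the second assertion fails, then for some $t$ between $\theta_0$ and $\theta$ the matrix $A(t)-BK_k(t;\theta_0)$ has an eigenvalue $i\omega$. Let $x$ be an eigenvector, put $u=-K_k(t;\theta_0)x$, and normalize so that $|x|^2+|u|^2=1$. Then $A(s)x+Bu=i\omega x+(s-t)A_1x$. By (3), the function $g(s)=u+K(s)x$ satisfies
$$|g(s)|^2=1+2(s-t)\operatorname{Re}\,x^*P(s)A_1x .$$
Thus $|g(t)|=1$, and $|g|^2\le1+2\kappa|J|$ on $J$. Applying (5) to $u+B^\top\tilde P(s)x$ bounds $g^{(k+1)}$ on $J$. Since $g(t)=(K(t)-K_k(t;\theta_0))x$ is the Taylor remainder of $g$, we obtain
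$$1\le C(1+\kappa|J|)^{1/2}\Bigl(\frac{|t-\theta_0|\log^2\kappa}{|J|}\Bigr)^{k+1}.$$
This contradicts (4) if $c$ is small. ∎

### 3.1 The Number of Regular Intervals

Following an idea of Davies [13], we improve the conditioning of the eigenvalues by a small random perturbation. We use two results of Banks, Kulkarni, Mukherjee and Srivastava [14, Theorem 1.5 and Lemma 3.3]. Let $G_n$ be an $n\times n$ matrix of independent centered complex Gaussians of variance $1/n$.

**(G1)** If $\|X\|\le1$, $0<\delta<1$ and $\Omega\subset\mathbb C$ is open, then the eigenvalues $\lambda_i$ of $X+\delta G_n$ are almost surely simple, and their spectral projectors $\Pi_i$ satisfy
$$\mathbb E\sum_{\lambda_i\in\Omega}\|\Pi_i\|^2\le \frac{n^2\operatorname{area}(\Omega)}{\pi\delta^2}.$$

**(G2)** For every $X$ and all $\delta,t>0$, $\ \mathbb P[\sigma_{\min}(X+\delta G_n)<t]\le n^2t^2/\delta^2$. Consequently $\mathbb E\|(X+\delta G_n)^{-1}\|\le2n/\delta$.

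Covering an algebraic function by discs that avoid its singularities is a familiar device in Yomdin's theory of parametrizations; see, e.g., [15]. The difficulty here is that the singularities of $P$ include poles, and the algebraic degree of $P$ can be exponential in $d$. We count the poles by comparing successive scales through low-rank changes.

**Proposition 3.2.** *If $d^2\le\kappa$, then for every triple in $\mathcal C(d,\kappa)$ the interval $[0,1]$ is a union of at most $Cd^2\log^3\kappa$ regular intervals with disjoint interiors.*

*Proof.* We may assume that there are exactly $d$ states. Put $n=2d$.

*Step 1: small perturbations.* For $\theta\in[0,1]$, conjugation by $\left(\begin{smallmatrix}I&0\\P&I\end{smallmatrix}\right)$ makes $H$ block triangular, with diagonal blocks $A_{cl}$ and $-A_{cl}^\top$. By Lemma 2.1, the resolvent of $H$ is bounded by $\kappa^C$ on the imaginary axis.

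Let $Y\succeq0$ be the stabilizing solution of the dual equation $AY+YA^\top-Y^2+BB^\top=0$. Testing on a top eigenvector gives $\|Y\|^2\le4\|Y\|+1$, so $\|Y\|\le5$. The unstable subspace of $H$ is the range of $\binom{-Y}{I}$. Hence the stable spectral projector is
$$\Pi=\binom IP(I+YP)^{-1}\begin{pmatrix}I&Y\end{pmatrix}.$$
In particular, its $d\times d$ blocks satisfy $P=\Pi_{21}\Pi_{11}^{-1}$ and $\|\Pi_{11}^{-1}\|\le1+5\kappa$.

Write $\Pi$ as a resolvent integral around the half-disc $\{|s|\le4,\ \operatorname{Re}s\le0\}$. Neumann series then give an absolute constant $b$ with the following property. Suppose $\operatorname{dist}(\theta,[0,1])\le\kappa^{-b}$ and $\|E\|,\|E'\|\le\rho\le\kappa^{-b}$. Then $H(\theta)+E$ has no imaginary eigenvalue, and its stable projector $\Pi^E$ defines a holomorphic function
$$P^{E,E'}=\Pi^E_{21}(\Pi^E_{11}+E')^{-1},\qquad \|P^{E,E'}-P^{0,0}\|\le\kappa^b\rho .$$
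Fix $\rho=\kappa^{-b(k+2)}/(k+1)!$. By Cauchy's estimate, the derivatives of $P^{E,E'}-P$ of orders $0,\dots,k+1$ have norm at most one on $[0,1]$.

*Step 2: choice of $E$.* Take $E=\rho G_n/(2\sqrt n)$. Since $\mathbb E\|G_n\|_F^2=n$, we have $\|E\|\le\rho$ with probability at least $3/4$. For $|\theta|<25$ we have $\|H(\theta)\|\le27$. Apply (G1) to $H(\theta)/27$ with $\Omega=\{|s|<2\}$, integrate in $\theta$, and use Markov's inequality. This yields an $E$ with $\|E\|\le\rho$ such that the discriminant $\Delta(\theta)$ of $H(\theta)+E$ is not identically zero and its eigenprojectors satisfy
$$\int_{|\theta|<25}\sum_{i=1}^n\|\Pi_i(\theta)\|^2\,d\mathrm{area}\le\kappa^C . \tag{6}$$
The eigenvalues grow at most linearly in $\theta$, so $\deg\Delta\le n(n-1)<4d^2$.

*Step 3: local projectors.* Consider the dyadic subintervals $J$ of $[0,1]$ of generations $0,\dots,\ell_*$, where $\ell_*$ is the least integer with $2^{-\ell_*}\le1/(16\kappa)$. Let $m_J$ be the number of zeros of $\Delta$ in $24D_J$, counted with multiplicity. By bounded overlap, $\sum_Jm_J\le Cd^2$ in each generation.

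A loop around a zero of $\Delta$ of order $\mu$ permutes only the eigenvalues that collide there. There are at most $2\mu$ of these, because the corank of the Sylvester matrix at that point is at most $\mu$. So all but at most $2m_J$ eigenvalue branches are single-valued on $24D_J$. These branches extend holomorphically across the zeros of $\Delta$. So do their projectors, which are square-integrable by (6).

By Step 1, each such branch stays in one open half-plane on the segment $[0,1]\cap24D_J$. Let $\Pi_J$ be the sum of the projectors of the single-valued branches that are stable on this segment. It has three properties:

- $\|\Pi_J\|\le\kappa^C$ on $8D_J$, by (6) and the mean value inequality.
- If $m_J=0$, then $\Pi_J=\Pi^E$ on $J$.
- If $J'$ belongs to the next generation and $8D_{J'}$ meets $8D_J$, then $24D_{J'}\subseteq24D_J$, and
$$\operatorname{rank}(\Pi_{J'}-\Pi_J)\le2m_J\quad\text{on }24D_{J'}. \tag{7}$$

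The last property holds because every branch that is single-valued on $24D_J$ is treated in the same way in both sums.

*Step 4: choice of $E'$.* Put $X_J=(\Pi_J)_{11}+E'$, with $E'=\rho G_d/(2\sqrt d)$. There are at most $64\kappa$ intervals. By (G2) and Markov's inequality, we can fix $E'$ with $\|E'\|\le\rho$ such that, for every $J$,
$$\text{the mean of }\|X_J^{-1}\|\text{ over }8D_J\text{ is at most }\kappa^C. \tag{8}$$
In particular $\det X_J\not\equiv0$. Let $\nu_J=\frac1{2\pi}\nabla^2\log|\det X_J|$ be the measure counting its zeros.

*Step 5: counting the zeros.* In each generation choose smooth functions $\psi_J\ge0$ with the following properties:

- $\psi_J$ has compact support in $8D_J$, and $\psi_J\ge c$ on $5D_J$;
- its derivatives of order $j\le2$ are bounded by $C|J|^{-j}$;
- $\sum_J\psi_J\le1$, with equality on $\bigcup_J5D_J$.

Such functions are obtained by normalizing translates of one bump function. The set $\bigcup_J5D_J$ contains all the supports of the next generation. Put $Z_\ell=\sum_J\int\psi_J\,d\nu_J$, summing over generation $\ell$.

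We have $\bigl|\log|\det X_J|\bigr|\le d(\log^+\|X_J\|+\log^+\|X_J^{-1}\|)$. Integration by parts, (8) and concavity of the logarithm therefore give $Z_0\le Cd\log\kappa$. For $J,J'$ as in (7), the matrix $X_J^{-1}X_{J'}$ differs from the identity by a matrix of rank at most $2m_J$, and so does its inverse. Hence on $8D_J\cap8D_{J'}$,
$$\Bigl|\log\Bigl|\frac{\det X_{J'}}{\det X_J}\Bigr|\Bigr|\le2m_J\log\bigl(1+\kappa^C(\|X_J^{-1}\|+\|X_{J'}^{-1}\|)\bigr).$$
The same integration by parts now gives
$$\Bigl|\int\psi_J\psi_{J'}\,(d\nu_{J'}-d\nu_J)\Bigr|\le Cm_J\log\kappa .$$
Each $J$ meets a bounded number of such $J'$. Consequently
$$Z_{\ell+1}=\sum_{J,J'}\int\psi_J\psi_{J'}\,d\nu_{J'}\le Z_\ell+C\log\kappa\sum_Jm_J\le Z_\ell+Cd^2\log\kappa .$$
Thus $Z_\ell\le Cd^2\log^2\kappa$ for every $\ell\le\ell_*$.

*Step 6: the partition.* Call $J$ *bad* if $m_J>0$ or if $\det X_J$ vanishes somewhere in $5D_J$. By Steps 3 and 5, each generation has at most $Cd^2\log^2\kappa$ bad intervals.

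If $J$ is not bad, then $\tilde P=(\Pi_J)_{21}X_J^{-1}$ is holomorphic on $5D_J$. It is bounded by $\kappa^C$ on $2D_J$, by (8) and the mean value inequality, and it equals $P^{E,E'}$ on $J$. So $J$ is regular, once $a$ is chosen at least as large as this exponent.

Starting from $[0,1]$, bisect bad intervals until generation $\ell_*$ is reached. In that generation all intervals are regular. The number of bisections is at most $Cd^2\log^3\kappa$. ∎

**Theorem 3.1.** *For all $k\ge0$, $d\ge1$ and $\kappa\ge3$,*
$$\mathcal N_k(d,\kappa)\le CF_k(d,\kappa)\log^5\kappa .$$
*On $\mathcal C(d,\kappa)$, Algorithm 1 takes at most $C\min\{\kappa,\ d\sqrt\kappa\log^3\kappa\}$ steps, and each of its gains is robust throughout the corresponding step.*

*Proof.* Suppose that $[0,1]$ is divided into $n_0$ regular intervals. Subdividing them according to (4) and using concavity gives
$$N_k\le C\log^2\kappa\sum_J(1+\kappa|J|)^{1/(2k+2)}\le Cn_0(1+\kappa/n_0)^{1/(2k+2)}\log^2\kappa .$$
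If $d^2\le\kappa$, insert $n_0\le Cd^2\log^3\kappa$. Otherwise use $\lceil16\kappa\rceil$ equal intervals.

In Algorithm 1, every step except the last has length at least $1/(3\kappa)$, by Lemma 2.1. By Proposition 3.1, at most $2+C\sqrt{\kappa|J|}\log\kappa$ steps begin in a regular interval $J$. When $d^2\le\kappa$, the total is therefore at most $2n_0+C\sqrt{\kappa n_0}\log\kappa\le Cd\sqrt\kappa\log^3\kappa$. Robustness follows from Proposition 2.1. ∎

## 4 Lower Bounds based on Resonances

Example 2.1 forces $1/\varepsilon$ steps by rotating a nearly uncontrollable direction once. We now produce $p^2$ rotations with $O(p)$ states, by sliding one comb of frequencies across another.

### 4.1 A Resonant System

Fix a small constant $\eta>0$ and then a large constant $p_0$, both depending only on $k$. Let $p\ge p_0$ be an integer, $0<\delta\le p^{-2}$ and $0<\varepsilon\le1$. Define
$$a_j=\frac jp\quad(1\le j\le2p-1),\qquad b_l=\frac{l(p+1)}{p^2}\quad(0\le l\le p-1),$$
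and put $z_j=\delta+ia_j$ and $\mu_l=-\delta+i(b_l+\theta)$. The system has complex states and one real input:
$$\dot f_l=\mu_lf_l+\delta\eta u,\qquad \dot x_j=z_jx_j+\delta\eta u,\qquad \dot v_j=z_jv_j+\delta\varepsilon x_j+\delta\sum_lf_l . \tag{9}$$
We regard it as a real system with $10p-4$ states. It satisfies $\|A_0\|\le3$, $\|A_1\|=1$ and $\|B\|\le1$. Dividing the coefficients by $3$ gives the normalization of Definition 2.1 and affects neither the gains nor stability, so we calculate with (9). Conjugate modes are labelled by negative indices, $z_{-j}=\bar z_j$.

Call $\theta_0\in[0,1]$ *resonant* if $|a_j-b_l-\theta_0|\le\delta$ for some $j,l$. The differences $a_j-b_l=(p(j-l)-l)/p^2$ include all of $1/p^2,2/p^2,\dots,1$. Hence $\theta_0=1$ is always resonant, and every $\theta_0\in[0,1]$ is resonant when $\delta=p^{-2}$.

Put $\tau=(\log p)/p$. If $\Lambda\subset\mathbb R$ has at most $4p$ points, at mutual distances at least $1/p$, then for every real $\omega$,
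$$\sum_{\lambda\in\Lambda}\frac{\delta}{\delta+|\omega-\lambda|}\le1+C\tau, \tag{10}$$
and the points other than the nearest one contribute at most $C\tau$. Finally, define
$$\varphi_{jl}(\theta)=\frac{\delta}{z_j-\mu_l}=\frac1{2+i(a_j-b_l-\theta)/\delta},\qquad \Phi_j(\theta)=\sum_l\varphi_{jl}(\theta).$$

**Lemma 4.1.** *There is a constant $C_0$ such that the normalized system belongs to $\mathcal C(10p-4,\kappa)$ whenever $\kappa\delta\varepsilon^2\ge C_0$.*

*Proof.* Set $w_j=(v_j+\sum_l\varphi_{jl}f_l-\Phi_jx_j)/\varepsilon$. Differentiation gives $\dot w_j=z_jw_j+\delta x_j$. By (10), the matrix $(\varphi_{jl})$ has bounded absolute row and column sums. Therefore $|w|\le C|(f,x,v)|/\varepsilon$ and $|v|\le C|(f,x,w)|$.

Collect the pairs $(x_j,w_j)$ and their conjugates in a vector $\xi$, so that $\dot\xi=\hat A\xi+\hat Bu$. The Gramian $\mathcal G=\int_0^\infty e^{-\hat At}\hat B\hat B^*e^{-\hat A^*t}dt$ has blocks
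$$\mathcal G_{jj'}=\delta\eta^2\begin{pmatrix}r&-r^2\\-r^2&2r^3\end{pmatrix},\qquad r=\frac\delta{z_j+\bar z_{j'}} .$$
On the diagonal $r=\frac12$, and the block is positive definite. By (10), the other blocks have row sums of norm $O(\delta\eta^2\tau)$. Thus $c\delta I\preceq\mathcal G\preceq C\delta I$ for large $p$, as in Ingham's inequality.

The control $u=-\hat B^*e^{-\hat A^*t}\mathcal G^{-1}\xi(0)$ is real by conjugation symmetry, and it produces $\xi(t)=\mathcal Ge^{-\hat A^*t}\mathcal G^{-1}\xi(0)$. Hence $\int(|u|^2+|\xi|^2)\le C|\xi(0)|^2/\delta$. By (10), the stable system $u\mapsto f$ has bounded $L^2$ gain, so $\int|f|^2\le C|f(0)|^2/\delta+C\int|u|^2$. The total cost is at most $C\delta^{-1}\varepsilon^{-2}$ times the squared norm of the initial state. This proves stabilizability and the bound on $P$. ∎

### 4.2 Constraints on Stabilizing Gains

Any real gain $\hat K$ acts on the state as $2\operatorname{Re}\bigl(\sum_l\rho_lf_l+\sum_j(\alpha_jx_j+q_jv_j)\bigr)$. With $G(s,\theta)=(s-A(\theta))^{-1}B$, its return difference is
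$$L(s)=1+\hat KG(s,\theta)=\frac{\det(s-A(\theta)+B\hat K)}{\det(s-A(\theta))}.$$
Fix $j$ and put $\sigma=(s-z_j)/\delta$. From (9),
$$\sigma^2L=\beta+\gamma\sigma+O(\sigma^2),\qquad \beta=\eta\varepsilon q_j,\qquad \gamma=\eta\alpha_j+\frac\beta\varepsilon\,\Phi_j(\theta). \tag{11}$$
The next lemma is an instance of the classical function-theoretic limitations on robust stabilization; compare [16].

**Lemma 4.2.** *If $A(\theta)-B\hat K$ is Hurwitz, then $\beta\ne0$ and*
$$|\gamma/\beta|\le2\log\bigl(C(1+\|\hat K\|)/|\beta|\bigr).$$

*Proof.* The disc $|\sigma|\le1$ lies in the closed right half-plane. The only open-loop eigenvalue in it is $z_j$, which is double. So $\sigma^2L$ is holomorphic and zero-free on the disc. By (10), its modulus is at most $m=C(1+\|\hat K\|)$ on the boundary. Apply Harnack's gradient estimate at $\sigma=0$ to the nonnegative harmonic function $\log(m/|\sigma^2L|)$. ∎

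**Lemma 4.3.** *Let $\beta(\theta),\gamma(\theta)$ be the coefficients in (11) for the Riccati gain $K(\theta)$, and let $\theta_0\in[0,1]$. They extend holomorphically to $|\theta-\theta_0|\le\delta/2$, where*
$$|\beta(\theta)/\beta_*-1|\le C\eta^2,\qquad |\gamma(\theta)|\le C .$$
*Here $\beta_*$ does not depend on $\theta$, we have $c\le|\beta_*|\le C$, and the constants do not depend on $\eta$.*

*Proof.* Taking $x=G(i\omega,\theta)$ and $u=1$ in (3) gives Kalman's identity [17],
$$|L(i\omega)|^2=1+\Gamma(\omega,\theta),\qquad \Gamma=G(-i\omega,\theta)^\top G(i\omega,\theta).$$
Let $\mathcal B(s)=\prod_{j'}\bigl((s-z_{j'})/(s+\bar z_{j'})\bigr)^2$, where the product runs over indices of both signs. The rational function $\Theta=L\mathcal B$ has neither zeros nor poles in the closed right half-plane, and $\Theta(\infty)=1$. Therefore
$$\log\Theta(s,\theta)=\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+\Gamma(\omega,\theta))}{s-i\omega}\,d\omega. \tag{12}$$
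The function $\Gamma$ is holomorphic in $\theta$ for $|\operatorname{Im}\theta|\le\delta/2$. By (9) and (10), it satisfies there
$$|\Gamma|\le C\eta^2\sum_{\lambda}\frac{\delta^2}{\delta^2+(\omega-\lambda)^2}\le\frac12,$$
where $\lambda$ runs over the numbers $\pm a_{j'}$ and $\pm(b_l+\operatorname{Re}\theta)$, and $\eta$ is small.

For $|\sigma|\le\frac12$, splitting the integral at $|\omega-a_j|=|\lambda-a_j|/2$ gives
$$\int_{\mathbb R}\frac{\delta^2}{\delta^2+(\omega-\lambda)^2}\,\frac{d\omega}{|s-i\omega|}\le\frac{C\delta}{\delta+|\lambda-a_j|}.$$
By (10), formula (12) thus extends holomorphically in $\theta$, with $|\log\Theta|\le C\eta^2$. Finally, $\sigma^2L=U(\sigma)\Theta$, where
$$U(\sigma)=(\sigma+2)^2\prod_{j'\ne j}\Bigl(1+\frac{2\delta}{s-z_{j'}}\Bigr)^2=(\sigma+2)^2(1+O(\tau))$$
does not depend on $\theta$. Take $\beta_*=U(0)$, and use Cauchy's estimate to bound $\gamma$. ∎

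**Proposition 4.1.** *There are constants $c_0,C_1$ with the following property. Suppose that $\kappa\delta\varepsilon^2\ge C_0$ and $\varepsilon\log\kappa\le c_0$. Let $\theta_0$ be resonant and $\theta\in[0,1]$.*

*(i) The number $h_*=C_1\delta(\varepsilon\log\kappa)^{1/(k+1)}$ is at most $\delta$. If $|\theta-\theta_0|=h_*$, then $A(\theta)-BK_k(\theta;\theta_0)$ is not Hurwitz.*

*(ii) If a gain is robust at $\theta_0$ and stabilizing at $\theta$, and $|\theta-\theta_0|\le1/(2p)$, then $|\theta-\theta_0|\le C_1\delta\varepsilon\log\kappa$.*

*Proof.* Choose $j,l$ with $t_0=(a_j-b_l-\theta_0)/\delta\in[-1,1]$, and put $t=(\theta-\theta_0)/\delta$. Then
$$\Phi_j=\frac1{2+i(t_0-t)}+e(t). \tag{13}$$
By (10), $e=O(\tau)$ for complex $|t|\le\frac12$. Also $e$ and $e'$ are $O(\tau)$ for real $|t|\le1/(2p\delta)$, since in that range $|a_j-b_{l'}-\theta|\ge|l'-l|/(4p)$ for $l'\ne l$.

(i) Let $T_k$ denote Taylor truncation at $t=0$. The coefficients of the Riccati gain are $\eta q_j=\beta/\varepsilon$ and $\eta\alpha_j=\gamma-\beta\Phi_j/\varepsilon$. Truncating these and substituting in (11), we find that the gain $K_k(\theta;\theta_0)$ has
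$$\hat\beta=T_k\beta,\qquad \hat\gamma=T_k\gamma+\frac{\beta_*}{\varepsilon}(\Psi-T_k\Psi),\qquad \Psi=\Phi_j\,\frac{T_k\beta}{\beta_*}.$$
By Lemma 4.3 and (13), on $|t|\le\frac12$ we have $\hat\beta/\beta_*=1+O(\eta^2)$, $|T_k\gamma|\le C$, and
$$\Psi=\frac1{2+i(t_0-t)}+O(\eta^2+\tau).$$
The coefficient of $t^{k+1}$ in the first term has modulus at least $3^{-k-2}$. We fix $\eta$ small and $p_0$ large, so that the same coefficient of $\Psi$ has at least half this modulus and $|\hat\beta|\ge|\beta_*|/2$. There is then a constant $t_1\in(0,\frac12)$ such that
$$|\hat\gamma/\hat\beta|\ge c|t|^{k+1}/\varepsilon-C\qquad\text{for }|t|\le t_1 .$$
By Lemma 2.1 and Cauchy's estimate, $\|K_k(\theta;\theta_0)\|\le\kappa^C$. If this gain is stabilizing and $|t|\le t_1$, Lemma 4.2 therefore gives $|t|^{k+1}\le C\varepsilon\log\kappa$. Choose $C_1$ large, and then $c_0$ so small that $h_*\le t_1\delta$.

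(ii) For a fixed gain $\hat K$, the coefficient $\beta$ does not depend on $\theta$. At $\theta_0$, the function $1/L=1-\hat K(s-A+B\hat K)^{-1}B$ is bounded by $1+\kappa^6$ in the closed right half-plane. The minimum principle applied to $\sigma^2L$ gives $|\beta|\ge(1+\kappa^6)^{-1}$. Using Lemma 4.2 at both parameters and subtracting in (11), we obtain
$$|\Phi_j(\theta)-\Phi_j(\theta_0)|\le C\varepsilon\log\kappa .$$
By (13), the left side is at least
$$\frac{|t|}{3(3+|t|)}-C\tau\min\{|t|,1\}\ge\frac1{24}\min\{|t|,1\}$$
for large $p_0$. If $c_0$ is small, this forces $|t|<1$, and hence $|t|\le C\varepsilon\log\kappa$. ∎

### 4.3 Sharpness of the Step Counts

**Theorem 4.1.** *For every $k\ge0$ there are $d_k$ and $\kappa_k$ such that the following hold for all $d\ge d_k$ and $\kappa\ge\kappa_k$.*

*(i) The worst-case number of expansion points satisfies*
$$\frac{c\,F_k(d,\kappa)}{\log^2\kappa}\le\mathcal N_k(d,\kappa)\le C\,F_k(d,\kappa)\log^5\kappa .$$
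*The lower bound holds for a single-input system.*

*(ii) For that system, every cover of $[0,1]$ by intervals, each carrying a constant gain that is robust at all its points, has at least $cF_0(d,\kappa)/\log^2\kappa$ members.*

*(iii) Let $r_k$ be the supremum of the radii $r$ such that $A(\theta)-BK_k(\theta;\theta_0)$ is Hurwitz for all triples in $\mathcal C(d,\kappa)$ and all $\theta,\theta_0\in[0,1]$ with $|\theta-\theta_0|\le r$. Then*
$$\frac c{\kappa\log^2\kappa}\le r_k\le\frac{C\log^2\kappa}\kappa .$$

*Proof.* Take $d_k=10p_0$ and
$$p=\Bigl\lfloor\min\Bigl\{\frac d{10},\ \frac{c_1\sqrt\kappa}{\log\kappa}\Bigr\}\Bigr\rfloor,\qquad \delta=p^{-2},\qquad \varepsilon=p\sqrt{C_0/\kappa}. \tag{14}$$
With $c_1$ small and $\kappa_k$ large, we have $p\ge p_0$ and the hypotheses of Proposition 4.1 hold. Every parameter is resonant, so every step of an admissible grid is shorter than $h_*$. Hence
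$$N_k\ge \frac1{h_*}\ge c\,p^2\Bigl(\frac{\sqrt\kappa}{p\log\kappa}\Bigr)^{1/(k+1)}.$$
If the minimum in (14) is $d/10$, the right side is at least $cF_k/\log\kappa$. Otherwise it is at least $c\kappa/\log^2\kappa$. Together with Theorem 3.1, this proves (i).

By Proposition 4.1(ii), each interval in (ii) has length at most
$$2C_1\delta\varepsilon\log\kappa\le C\log^2\kappa/F_0. \tag{15}$$
This proves (ii).

The lower bound in (iii) is (4), applied to intervals of length $1/(16\kappa)$. For the upper bound take $p=p_0$, $\varepsilon=c_0/\log\kappa$ and $\delta=C_0/(\kappa\varepsilon^2)$, and apply Proposition 4.1(i) at $\theta_0=1$. ∎

**Remark 4.1.** The exponent $3$ in the definition of robustness can be replaced by any larger fixed exponent, at the cost of changing the constants. Part (iii) limits any stability radius for the offline–online method that depends only on $d$ and $\kappa$. In bounded dimension such a radius is about $1/\kappa$, although by part (i) about $\kappa^{1/4}$ well-placed offline phases always suffice.

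C-NK needs a stabilizing initial guess only at the grid points, so it might hope to jump over unstable parameters. The last result excludes this along an actual trajectory.

**Theorem 4.2.** *For all sufficiently large $d$ and $\kappa$ there is a two-input system $\dot y=(A_0+y_1A_1)y+Bu$, with $(A_0,A_1,B)\in\mathcal C(d,\kappa)$, that has the following property. Along any trajectory with $y_1(0)=1$, if $0\le t<t'\le1$ and the Riccati gain at $y(t)$ stabilizes the frozen system at $y(t')$, then*
$$t'-t\le\frac{C\log^2\kappa}{\min\{\kappa,\ d\sqrt\kappa\}} .$$

*Proof.* Form the direct sum of three blocks: the uncontrolled equation $\dot y_1=-y_1$; the normalized system (9) with parameters (14); and the normalized Example 2.1 with parameter $\varepsilon'=C/\sqrt\kappa$. In the last two blocks put $\theta=y_1$. There are $10p\le d$ states. The Riccati solution is block diagonal, and its norm is at most $\kappa$ if the constant in $\varepsilon'$ is large enough.

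Along the trajectory $\theta=e^{-t}$. Stability of the third block forces $|e^{-t}-e^{-t'}|<3\varepsilon'$, which is at most $1/(2p)$ for large $\kappa$. By Proposition 2.1, the Riccati gain of the second block is robust at its own parameter. Proposition 4.1(ii) and (15) then give $|e^{-t}-e^{-t'}|\le C\log^2\kappa/F_0$. Since $t'-t\le e\,|e^{-t}-e^{-t'}|$, the claim follows. ∎

## 5 Conclusions

For normalized affine families, we have determined up to logarithmic factors the worst-case number of Riccati solutions needed by a Taylor predictor of fixed order. In bounded dimension, adaptive steps reduce the classical count $O(\kappa)$ to about $\kappa^{1/2}$ for warm starts and about $\kappa^{1/4}$ for the offline–online gain. These advantages shrink as the dimension grows, and they disappear when $d$ reaches $\sqrt\kappa$.

Several questions remain open. The powers of $\log\kappa$ in our two bounds differ. For $k\ge1$, the lower bound concerns Taylor predictors and does not cover arbitrary polynomial or rational schedules. We have counted Riccati solutions, not the inner Newton–Kleinman iterations needed to compute them. It would also be useful to treat curved paths, and to find the corresponding counts under the low-rank or banded structure of discretized PDEs.
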